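# Coresets for Deforming Data: How Often Must the Tracked Markers Change?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean coreset of $n$ points in $\mathbb R^d$ is a small subset whose convex hull contains their mean. A tracking system can follow this subset instead of all the points, but must replace it from time to time as the set deforms. We ask how many such *handovers* are necessary when the points move along polynomial trajectories of degree $s$.

We prove a kinetic version of the Carathéodory and Steinitz theorems: with $2d$ points, $O(d^5s)$ handovers suffice over all time. The bound is independent of $n$ and of the speeds, and is optimal in $s$. Smaller coresets are provably less stable. For every fixed $d\ge4$ and every size from $d+1$ to $\lfloor 3d/2\rfloor-1$, the worst-case number of handovers is $\Theta(s^2)$. With $d+1$ points, $d^{\Omega(\log d)}$ handovers may be needed even at constant velocities, where $2d+1$ points need none. As an application, $30$ markers and $O(s)$ handovers preserve the optimal pose of a deforming body in $\mathbb R^3$ exactly.

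**Keywords:** Coresets, Kinetic Data, Carathéodory, Steinitz, Pose Estimation

## 1. Introduction and Motivation

By Carathéodory's theorem, the mean of $n$ markers in $\mathbb R^d$ is a convex combination of $d+1$ of them. Nasser, Jubran and Feldman [1] built a tracking system on this fact. Their coreset is a subset of the input, so a camera can follow it, and it survives every rigid motion. Observed markers do not move rigidly, however, so their system selects a new coreset every few frames. They study the length of this cycle experimentally.

Two operations take place in such an update. One adjusts the weights of markers that are already tracked. The other, which we call a *handover*, changes the markers themselves, so that new ones must be located and matched. We allow the first freely and count the second. Let $H(d,s,k)$ be the worst-case number of handovers for coresets of size $k$ under motion of degree $s$; see Definition 1. We have three aims.

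(i) Show that a slightly larger coreset is very stable. We prove $H(d,s,2d)\le121d^5s$ (Theorem 6). For fixed $d$, this yields $H(d,s,k)=\Theta(s/k)$ whenever $2d\le k\le ds/2$.

(ii) Show that the extra markers are necessary. Near the Carathéodory size $d+1$, the dependence on $s$ becomes quadratic (Theorem 8) and the dependence on $d$ becomes superpolynomial (Theorem 12).

(iii) Transfer the optimal trade-off between size and handovers to pose estimation (Theorem 13).

**Scope.** We count combinatorial changes and make no claims about running time. Theorem 6 assumes that the trajectories are known, as is usual for kinetic data. Section 7 removes this assumption at the price of a factor $O(k\log n)$. The lower bounds hold for every selection rule, even one that knows the future.

## 2. Related Work and Comparison

**Exact coresets.** The mean coreset of [1] is computed for a single frame, and a faster construction was given in [2]. We are not aware of earlier work on the number of times it must change under motion.

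**Moving points.** Counting changes under polynomial motion is the standard measure for kinetic data structures [3]. Approximate coresets for moving points are known for extent measures [4] and clustering [5]. The linearization idea used in [4] gives a mean coreset of size $d(s+1)+1$ that never changes (Lemma 2). Cutting time at the roots of all determinants formed by these markers gives
$$H(d,s,d+1)\le ds\binom{d(s+1)+1}{d}.$$
This is the best bound we can extract from standard tools. It is $O(s^{d+1})$ for fixed $d$, and exponential in $d$ already for $s=1$.

**Steinitz-type theorems.** An interior point of a convex hull is interior to the hull of at most $2d$ of the points [6]. Quantitative versions appear in [7, 8], and Ivanov and Naszódi [8] obtained the first polynomial bound. Lemma 5 borrows a selection pattern used by Almendra-Hernández, Ambrus and Kendall [9] and in [8]: take a good basis, and then $d$ more points that cancel its sum. Those results are static. Here each marker has its own displacement, and we must also bound the total displacement over time.

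**Zeros of random polynomials.** Edelman and Kostlan [10] relate the spherical length of a curve to the expected number of zeros of a Gaussian combination of its coordinates. Lemma 3 is an $\ell_1$ analogue with Cauchy coefficients. Such coefficients were studied in [11], and signs of Cauchy projections in [12]. Lemma 4 is an averaging argument in the spirit of volume sampling [13].

**Parametric linear programming.** The *optimal* basis of a one-parameter linear program can change exponentially often [14], and parametric shortest paths can change $n^{\Omega(\log n)}$ times [15]. Our recursion has the same growth pattern as the latter bound. These results do not apply directly, for two reasons. A tracker has no objective function and may use *any* feasible basis. Moreover, our programs always have the uniform weights as a fixed, strictly positive solution.

**Table 1** collects the results.

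| Coreset size $k$ | Lower bound on $H$ | Upper bound on $H$ |
|---|---|---|
| $k>d(s+1)$ | $0$ | $0$ |
| $k\ge 2d$ | $d(s+1)/k-1$ | $484\,d^6s/k$ |
| $d<k<\lfloor 3d/2\rfloor$, $d\ge4$ | $2\lfloor s/4\rfloor^2$ | $2^{O(d)}s^2$ |
| $d<k\le d+d^{1-\varepsilon}$, fixed $\varepsilon>0$ | $s\cdot d^{\Omega(\log d)}$ | $2^{O(d)}s^2$ |

## 3. Warm up: Coresets That Never Change

We write $[n]=\{1,\dots,n\}$.

**Definition 1 (Kinetic mean coreset).** A *motion of degree $s$* is a list of markers $p_1(t),\dots,p_n(t)\in\mathbb R^d$ whose coordinates are polynomials of degree at most $s\ge1$. A set $S\subseteq[n]$ is *valid* at time $t$ if
$$\frac1n\sum_{i=1}^n p_i(t)\in\operatorname{conv}\{p_i(t)\mid i\in S\}.$$
A *kinetic mean coreset of size $k$ with $h$ handovers* consists of $h$ times that cut $\mathbb R$ into $h+1$ closed intervals, together with a set of at most $k$ markers for each interval that is valid throughout it. We denote by $H(d,s,k)$ the least $h$ that suffices for every $n$ and every such motion.

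Validity is unchanged if the same invertible affine map is applied to all the markers. This map may depend on $t$ arbitrarily. So only the deformation of a body needs to be polynomial, while its rigid motion is unrestricted.

We subtract the mean and write $v_i(t)$ for the centered markers, so that $\sum_i v_i(t)=0$. Then $S$ is valid exactly when some nonzero, non-negative combination of its vectors vanishes. By compactness of the set of weights, the times at which $S$ is valid form a closed set. It therefore suffices to check validity at all but finitely many times of an interval.

**Lemma 2.**

1. $H(d,s,k)=0$ for $k>d(s+1)$.
2. $H(d,s,k)\ge d(s+1)/k-1$.
3. $H(d+1,s,k+1)\ge H(d,s,k)$.

*Proof.* (1) Apply Carathéodory's theorem to the coefficient vectors of the trajectories, which lie in $\mathbb R^{d(s+1)}$.

(2) Let $\ell_0,\dots,\ell_s$ be the Lagrange polynomials for the nodes $0,\dots,s$. Take the markers $\ell_j(t)e_a$ for $0\le j\le s$ and $a\in[d]$. At time $j$ all coordinates of the mean are positive, and only one marker has a nonzero $a$th coordinate. Hence each of the $d(s+1)$ markers must be used at some time.

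(3) Replace each $v_i(t)$ by $(v_i(t),1)$ and add the marker $(0,-n)$. Every valid set contains the new marker, and its other members are valid for the original motion. ∎

## 4. A Stable Coreset of Size 2d

Let $V(t)$ be the $d\times n$ matrix with columns $v_i(t)$. We may assume that its rows are independent over the rational functions. Otherwise we keep a maximal independent set of rows, which lowers $d$ and changes the kernel at only finitely many times. The case $V\equiv0$ is trivial.

For a $d$-set $B\subseteq[n]$, let $F_B(t)$ be the corresponding minor of $V(t)$. The vector $F=(F_B)_B$ has degree at most $ds$. Wherever $F(t)\ne0$, put
$$\phi(t)=F(t)/\|F(t)\|_1.$$

> **Algorithm 1:** Kinetic-Coreset$(V)$
>
> **Input:** A centered motion of degree $s$ in $\mathbb R^d$.
> **Output:** A kinetic mean coreset of size $2d$.
>
> 1. Cut $\mathbb R$ at the real zeros of $F$.
> 2. Cut each part into as few open intervals as possible on which $\phi$ has $\ell_1$-length at most $1/(8d^4)$.
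> 3. For each interval, define the displacements $\varepsilon_i$ by (3) below, and output the set $S$ of Lemma 5.

**Overview of Algorithm 1.** The curve $\phi$ records the shape of the marker set up to linear maps. Lemma 3 shows that its total length is $O(ds)$, however many markers there are. On a short piece of the curve, a suitable moving coordinate system makes the *sum* of all displacements small. Lemma 5 then selects $2d$ markers that tolerate their own displacements.

**Lemma 3.** Let $F$ be any finite vector of real polynomials of degree at most $D$, and let $\phi=F/\|F\|_1$. For all $t_0<\dots<t_m$ at which $F\ne0$,
$$\sum_{j=1}^m\|\phi(t_j)-\phi(t_{j-1})\|_1\le15D .$$

*Proof.* Let $\xi$ have independent standard Cauchy coordinates. For $z\neq0$, the variable $\xi\cdot z$ is $\|z\|_1$ times a standard Cauchy variable, so $\mathbb E\ln|\xi\cdot z|=\ln\|z\|_1$. For nonzero reals $X,Y$,
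$$\int_0^\infty\ln\frac{|X+\lambda Y|}{|X-\lambda Y|}\,\frac{d\lambda}{\lambda}=\frac{\pi^2}{2}\operatorname{sign}(XY). \tag{1}$$
Indeed, rescaling reduces this to $X=Y=1$, where each of the ranges $(0,1)$ and $(1,\infty)$ contributes $2\sum_{j\ge0}(2j+1)^{-2}$.

Let $\|x\|_1=\|y\|_1=1$, and put $X=\xi\cdot x$ and $Y=\xi\cdot y$. The integrand in (1) has constant sign, so its absolute integral is $\pi^2/2$ and Fubini's theorem applies. Subtracting the expectation of (1) from the case $X=Y=1$ gives
$$\pi^2\Pr[XY<0]=\int_0^\infty\left(\ln\frac{1+\lambda}{\|x+\lambda y\|_1}+\ln\frac{\|x-\lambda y\|_1}{|1-\lambda|}\right)\frac{d\lambda}{\lambda}.$$
Both logarithms are non-negative by the triangle inequality. Let $\delta=\|x-y\|_1\le2$. For $\lambda=1-u$ with $0<u<\delta/2$ we have $\|x-\lambda y\|_1\ge\delta-u$. Hence
$$\pi^2\Pr[XY<0]\ge\int_0^{\delta/2}\ln\frac{\delta-u}{u}\,du=\delta\ln2 .$$
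Sum this over the consecutive pairs $\phi(t_{j-1}),\phi(t_j)$. The polynomial $\xi\cdot F$ changes sign at most $D$ times, and $\pi^2/\ln2<15$. ∎

For the next two lemmas, fix a time at which $F\neq0$ and omit it from the notation. Define a norm on $\mathbb R^d$ by
$$\|u\|=\min\Big\{\|\beta\|_\infty \;\Big|\; u=\sum_i\beta_iv_i\Big\}.$$
The dual norm of a functional $c$ is $\sum_i|c(v_i)|$. Auerbach's lemma states that every $d$-dimensional normed space has a basis of unit vectors whose coordinate functionals $a_1^*,\dots,a_d^*$ have dual norm one. Therefore
$$\sum_i\|v_i\|\le\sum_{j=1}^d\sum_i|a_j^*(v_i)|=d. \tag{2}$$

For a family $y=(y_B)$ indexed by $d$-sets and a $(d-1)$-set $J$, write $y[J]=\sum_{B\supset J}y_B$. We abbreviate $B\setminus\{j\}$ to $B-j$.

**Lemma 4.** For all non-negative families $(x_i)$ and $(y_B)$, there is a $d$-set $C$ with $\phi_C\ne0$ and
$$\sum_{j\in C}x_j\,\frac{y[C-j]}{|\phi_C|}\le d\sum_i x_i\sum_B y_B .$$

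*Proof.* Choose $C$ with probability $|\phi_C|$. The expectation of the left side is at most $\sum_ix_i\sum_Jy[J]$, and $\sum_J y[J]=d\sum_By_B$. ∎

**Lemma 5.** Let $\varepsilon_1,\dots,\varepsilon_n\ge0$ have sum at most $\theta=1/(8d^2)$. There is a set $S$ of at most $2d$ markers with the following property. Whenever $\|v_i'-v_i\|\le\varepsilon_i$ for all $i\in S$, the vectors $(v'_i)_{i\in S}$ span $\mathbb R^d$ and have $0$ in their convex hull.

*Proof.* Apply Lemma 4 with $x_i=\varepsilon_i+\theta\|v_i\|$ and $y_B=|\phi_B|$ to obtain $C$. Let $(c_j)_{j\in C}$ be the coordinate functionals of the basis $(v_j)_{j\in C}$. By Cramer's rule, the dual norm of $c_j$ is $\lambda_j=y[C-j]/|\phi_C|>0$. By (2),
$$\sum_{j\in C}\lambda_j(\varepsilon_j+\theta\|v_j\|)\le d(d+1)\theta\le\tfrac14 .$$

Put $u=\sum_{j\in C}\lambda_jv_j$, and write $u=\sum_i\beta_iv_i$ with $\|\beta\|_\infty=\|u\|$. Since the markers sum to zero, $-u=\sum_i(\|u\|-\beta_i)v_i$. Thus the linear program
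$$\min\Big\{\sum_i\alpha_i\varepsilon_i\;\Big|\;\alpha\ge0,\ \sum_i\alpha_iv_i=-u\Big\}$$
has value at most $2\theta\|u\|$. Take a basic optimal solution $\alpha$, which has at most $d$ nonzero entries. Let $S=C\cup\operatorname{supp}\alpha$.

Write $v_i'=v_i+\Delta_i$. For $z$ in the box $\prod_{j\in C}[0,2\lambda_j]$, put
$$E(z)=\sum_{j\in C}z_j\Delta_j+\sum_i\alpha_i\Delta_i.$$
Then $\|E(z)\|\le2\sum_{j\in C}\lambda_j\varepsilon_j+2\theta\|u\|\le1/2$. So the map $z\mapsto(\lambda_j-c_j(E(z)))_{j\in C}$ sends the box into $\prod_j[\lambda_j/2,3\lambda_j/2]$. By Brouwer's theorem it has a fixed point $z>0$. There $\sum_jz_jv_j=u-E(z)$, and hence
$$\sum_{j\in C}z_jv_j'+\sum_i\alpha_iv_i'=0 .$$

Finally, suppose that $\sum_{j\in C}z_jv_j'=0$ for some real $z$ with $\max_j|z_j|/\lambda_j=1$. Then $|z_j|=|c_j(\sum_lz_l\Delta_l)|\le\lambda_j/4$ for every $j$, a contradiction. So $(v'_j)_{j\in C}$ is a basis. ∎

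These three lemmas give the main upper bound.

**Theorem 6.** Algorithm 1 returns a kinetic mean coreset of size $2d$ with at most $121d^5s$ handovers. Consequently, $H(d,s,k)\le484\,d^6s/k$ for every $k\ge2d$.

*Proof.* Line 1 makes at most $ds$ cuts. By Lemma 3, Line 2 makes at most $15ds\cdot8d^4$ more.

Fix a resulting open interval $I$ and a time $t_0\in I$. Write $v_i=v_i(t_0)$ and use the norm of time $t_0$. Let
$$o_B=\sup_{t\in I}|\phi_B(t)-\phi_B(t_0)|.$$
The $\ell_1$-length of a curve is the sum of the total variations of its coordinates, so $\sum_Bo_B\le1/(8d^4)$. Apply Lemma 4 with $x_i=\|v_i\|$ and $y=o$ to obtain a set $C$.

For $j\in C$, let $D_j^t(u)$ be the determinant that defines $F_C(t)$, with the column $v_j(t)$ replaced by $u$. Define a linear map
$$G_tu=\sum_{j\in C}\frac{D_j^t(u)}{\|F(t)\|_1\,\phi_C(t_0)}\,v_j .$$
By Cramer's rule, $G_{t_0}$ is the identity. Put
$$\varepsilon_i=\sup_{t\in I}\|G_tv_i(t)-v_i\|. \tag{3}$$
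The number $D_j^t(v_i(t))/\|F(t)\|_1$ is zero if $i\in C-j$. Otherwise it equals $\pm\phi_{(C-j)\cup\{i\}}(t)$, with a sign that does not depend on $t$. By Lemma 4 and (2),
$$\sum_i\varepsilon_i\le\sum_{j\in C}\|v_j\|\,\frac{o[C-j]}{|\phi_C(t_0)|}\le\frac{d^2}{8d^4}=\theta .$$

Lemma 5 now gives a single set $S$ such that, for every $t\in I$, the vectors $(G_tv_i(t))_{i\in S}$ span $\mathbb R^d$ and have $0$ in their convex hull. Since they span, $G_t$ is invertible. So both properties hold for $(v_i(t))_{i\in S}$ as well, and $S$ is valid on $I$.

For larger $k$, merge the sets of every $\lfloor k/(2d)\rfloor\ge k/(4d)$ consecutive intervals. ∎

**Corollary 7.** $H(d,s,d+1)\le2^{O(d)}s^2$.

*Proof.* Cut each interval $I$ at the roots of those $d\times d$ minors of its set $S$ that are not identically zero. There are at most $4^d\,ds$ such roots. At one time in each open piece, choose a minimal valid subset of $S$ and extend it to $d+1$ members of $S$ that span $\mathbb R^d$. Their linear dependence is unique up to scale and is given by signed minors. These have constant signs on the piece, so the set remains valid there. ∎

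## 5. Smaller Coresets: Quadratically Many Handovers

**Overview of the construction.** We use $\Theta(s)$ short windows of time, and inspect the motion at finitely many times, called *frames*. Each window has its own indispensable markers, which spend their degree on oscillating inside that window. A coreset can absorb an oscillation only by keeping a spare marker, and a small coreset has too few spares.

**Theorem 8.** If $d\ge4$ and $d<k<\lfloor3d/2\rfloor$, then $H(d,s,k)\ge2\lfloor s/4\rfloor^2$. For fixed $d$ and $k$ in this range, $H(d,s,k)=\Theta(s^2)$.

*Proof.* The upper bound is Corollary 7. By Lemma 2(3) and monotonicity in $k$, it suffices to treat $d=2g$ and $k=3g-1$, where $g\ge2$. We may assume that $m=\lfloor s/4\rfloor\ge1$.

For $a\in[m]$, window $a$ consists of the frames $a+\rho b$ with $b=0,\dots,2m$, where $\rho>0$ is small. Let $\ell_1,\dots,\ell_m$ be the Lagrange polynomials for the nodes $1,\dots,m$. For $a\in[m]$ define
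$$f_a(t)=3\prod_{b=1}^{2m}\Big(t-a-\rho\big(b-\tfrac12\big)\Big),\qquad \omega_a=\ell_a^2+\rho .$$
Also put
$$f_0=2,\qquad\omega_0=\frac1{2g-1}\sum_{a=1}^m\omega_a(1-gf_a),\qquad\omega=\frac1g\sum_{a=0}^m\omega_a .$$
The choice of $\omega_0$ gives $\sum_{a=0}^m\omega_af_a=\omega$. For small enough $\rho$, the following hold on the frames of window $a$:

- $f_a$ is nonzero and alternates in sign.
- $f_{a'}\ge2$ for every $a'\ne a$.
- All of $\omega,\omega_0,\dots,\omega_m$ are positive, because $\omega_0\to1/(2g-1)$ there as $\rho\to0$.

Let $\alpha_1,\beta_1,\dots,\alpha_g,\beta_g$ be a basis of $\mathbb R^{2g}$. Group $l\in[g]$ consists of the vectors
$$u_{l,a}=\alpha_l+f_a(t)\beta_l\quad(0\le a\le m),\qquad u_l=-\beta_l-\sum_{j=1}^g\alpha_j .$$
The markers are $\omega_au_{l,a}$ and $\omega u_l$. They have degree at most $s$ and sum to zero identically. At frames, the positive scalar factors do not affect validity.

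A nonzero, non-negative dependence with coefficients $w_{l,a}$ on $u_{l,a}$ and $y_l$ on $u_l$ can be normalized so that
$$\sum_ly_l=1,\qquad\text{and}\qquad\sum_aw_{l,a}=1,\quad\sum_aw_{l,a}f_a=y_l\quad\text{for every } l.$$
At a frame of window $a$ we must have $w_{l,a}>0$ for every $l$, since $y_l\le1$.

Let $S$ be valid at such a frame, with $|S|<3g$. Some group $l$ has at most two members in $S$, and one of them is $u_{l,a}$. If $u_l\in S$, then validity in this window forces $f_a=y_l\ge0$. If $u_l\notin S$, then $y_l=0$, which forces $f_a\le0$. Either way, $S$ is not valid at two consecutive frames of the window. So each of the $2m^2$ gaps between such frames contains a handover. ∎

## 6. Constant Velocities: Superpolynomially Many Handovers

**Overview of the construction.** A small coreset corresponds to a low-dimensional face of a moving polytope, and the tracker may choose any such face. We therefore build polyhedra in which *every* vertex computes approximately the same function of $t$. These polyhedra can be combined like the gates of a formula. Four copies suffice to remove the leading digit of $t$ in a $K$-ary expansion. After $L$ rounds the size is $O(4^LK)$, while the output oscillates $K^L$ times.

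Fix a finite set $T\subset\mathbb R$ of frames.

**Definition 9 (Gadget).** Let $f:T\to[1,\infty)$ and $0<\eta\le1/4$. Consider
$$U(t)=\{z\ge0\mid M(t)z=b(t)\},$$
where $M$ and $b$ have $r$ rows and entries that are affine in $t$. One coordinate $y$ of $z$ is called the *output*. The system is an *$\eta$-gadget for $f$* if the following hold.

- **(a)** For $t\in T$ and $z\in U(t)$, the columns of $M(t)$ at the positive coordinates of $z$ span $\mathbb R^r$.
- **(b)** For $t\in T$, every vertex of $U(t)$ has $|y-f(t)|\le\eta$.
- **(c)** For $t\in T$, every nonzero $z\ge0$ with $M(t)z=0$ has $y>0$.
- **(d)** For every sufficiently large $N$, there is an affine function $z^*(t)$ with $M(t)z^*(t)\equiv b(t)$ and constant output $N$. All its coordinates are positive on $T$, and each non-constant coordinate belongs to a constant column of $M$.

We use two consequences repeatedly. By (a), each point of $U(t)$ has at least $r$ positive coordinates, with equality exactly at the vertices. By (b) and (c), $y\ge f(t)-\eta>0$ on all of $U(t)$.

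If $f$ is affine, the equation $y-\sigma=f(t)$ with $y,\sigma\ge0$ is a one-row $\eta$-gadget for every $\eta$. For (d), take $\sigma=N-f(t)$.

**Lemma 10 (Gates).** Suppose that $f_1$ and $f_2$ have $\eta$-gadgets with $r_1$ and $r_2$ rows. In each case below, $f$ has an $\eta'$-gadget, provided that $\eta'\le1/4$.

1. *Sum.* Here $f\ge1$ and $|\alpha f_1+\beta f_2+\gamma-f|\le\zeta$ on $T$, for constants $\alpha,\beta>0$ and $\gamma$. The gadget has $r_1+r_2+1$ rows, and $\eta'=\zeta+(\alpha+\beta)\eta$.
2. *Product.* Here $f=f_1f_2$. The gadget has $r_1+r_2$ rows, and $\eta'=\eta(\max f_1+\max f_2+1)$.
3. *Maximum.* Here $f_1+f_2$ is a constant $W$, and $f=h(f_1)$ for $h(x)=\max_{c\in[K]}(a_cx+b_c)$, where $|a_c|\le A$ and $1\le f\le A$. The gadget has $r_1+r_2+K+1$ rows, and $\eta'=6A^2\sqrt\eta$.

*Proof.* Take disjoint copies of the two gadgets, with variables $z_1,z_2$, outputs $y_1,y_2$ and polyhedra $U_1,U_2$.

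*Sum.* Add an output $y$ and the equation $y-\alpha y_1-\beta y_2=\gamma$. On $U_1\times U_2$ this value of $y$ is at least $f-\eta'>0$. So the new polyhedron is a copy of $U_1\times U_2$, and the column of $y$ spans the new row. Properties (a)–(c) follow. For (d), use solutions $z_1^*,z_2^*$ with equal large outputs.

*Product.* Multiply the right-hand side of the second system by the variable $y_1$, and take $y_2$ as the output. The system is still linear in the variables and affine in $t$. Its solutions are the pairs with $z_1\in U_1$ and $z_2/y_1\in U_2$.

The matrix is block triangular, which gives (a). Counting positive coordinates shows that at a vertex, both $z_1$ and $z_2/y_1$ are vertices. This gives (b). For (c), if $z_1\ne0$ then $y_1>0$, so $z_2/y_1\in U_2$ and $y_2>0$. If $z_1=0$, apply (c) to $z_2$. For (d), use $(z_1^*,\sqrt N z_2^*)$, where both $z_1^*$ and $z_2^*$ have output $\sqrt N$.

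*Maximum.* Put $\delta=\sqrt\eta\le1/(24A^2)$. Add an output $y$, variables $\sigma_1,\dots,\sigma_K$, and the equations
$$y_1+y_2-\delta y=W,\qquad y-a_cy_1-\sigma_c=\tilde b_c\quad(c\in[K]).$$
The constants satisfy $|\tilde b_c-b_c|\le\eta$ and are chosen below. Let $\tilde h(x)=\max_c(a_cx+\tilde b_c)$.

Every feasible point has $y_1\ge f_1-\eta$ and $y_2\ge f_2-\eta$. The first new equation then gives $|y_1-f_1|\le\eta+\delta y$. Consequently,
$$y\ge\tilde h(y_1),\qquad|\tilde h(y_1)-f|\le A\delta(2+y)\le\frac{2+y}{24}. \tag{4}$$
Since $f\ge1$, every feasible point has $y>1/2$.

We now arrange (a). For each $t\in T$ and each non-spanning set of columns, fix a nonzero row vector $\xi$ orthogonal to those columns. There are finitely many choices, and they do not depend on $\tilde b$. Choose $\tilde b$ outside finitely many hyperplanes, so that each $\xi$ with a nonzero entry in the last $K$ rows is not orthogonal to the right-hand side at its frame.

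Suppose that the support of a feasible point does not span. Its vector $\xi$ is orthogonal to the right-hand side, so it vanishes on the last $K$ rows. Since $y>0$, orthogonality to the column of $y$ makes it vanish on the other new row too. Property (a) of the inputs now forces $\xi=0$, a contradiction.

For (b), consider a vertex. If all $\sigma_c>0$, counting positive coordinates shows that $z_1$ and $z_2$ are vertices. Then $\delta y\le2\eta$, so $y\le2\delta<1/2$, which is impossible. Hence some $\sigma_c=0$, and $y=\tilde h(y_1)$. Now (4) gives first $y\le2A$, and then $|y-f|\le4A^2\delta\le\eta'$.

For (c), a nonzero homogeneous solution has $(z_1,z_2)\ne0$, so $\delta y=y_1+y_2>0$. For (d), take equal large outputs $y_1=y_2$. Then $y$ and the $\sigma_c$ are constant, and they are positive because $2/\delta>A$. ∎

**Lemma 11 (Removing a digit).** Let $K\ge2$, $W=K+2$ and $0<\eta'\le1/4$. There are $\rho,\eta>0$, depending only on $K$ and $\eta'$, with $\rho(K+1)\le1/10$ and the following property. Suppose that on $T$,
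$$f(t)=c(t)+\rho u(t),\qquad c(t)\in[K],\quad 1\le u(t)\le K+1.$$
If $f$ and $W-f$ have $\eta$-gadgets with $r$ rows, then $u$ and $W-u$ have $\eta'$-gadgets with $4r+K+2$ rows.

*Proof.* Choose $\rho$ with $\rho(K+1)\le1/10$ and $2\rho(K+1)^2\le\eta'/2$. Define
$$\psi_\pm(x)=\max_{c\in[K]}\big(\pm(x-c)-2(x-c)^2\big).$$
At $x=f(t)$, the term $c=c(t)$ is at least $-0.12$. Every other term is at most $-0.72$, since there $|x-c|\ge0.9$. Thus $\psi_\pm(f)=\pm\rho u-2\rho^2u^2$. It follows that $\psi_+(f)/\rho$ is within $\eta'/2$ of $u$, and $W+\psi_-(f)/\rho$ is within $\eta'/2$ of $W-u$.

Now write $\psi_\pm(x)=h_\pm(x)+2x(W-x)-\Gamma$, where
$$h_\pm(x)=\Gamma+\max_{c\in[K]}\big(\pm(x-c)+4cx-2c^2-2Wx\big)$$
and the constant $\Gamma$ makes $h_\pm\ge1$ on $[1,K+1]$. Compute $h_\pm(f)$ with a maximum gate and $f(W-f)$ with a product gate, and combine them with a sum gate. This uses $(2r+K+1)+2r+1$ rows. All constants in the error bounds depend only on $K$ and $\rho$, so a sufficiently small $\eta$ gives total error at most $\eta'$. ∎

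It remains to turn a gadget into a set of moving markers.

**Theorem 12.** Let $g\ge2$ and $L\ge3$ be integers with $g\cdot16^L\le d$. Then
$$H(d,s,d+g-1)\ge\frac s2\cdot4^{L(L-2)} .$$
In particular, for fixed $\varepsilon\in(0,1]$ and $d<k\le d+d^{1-\varepsilon}$, we have $H(d,s,k)\ge s\cdot d^{\Omega(\log d)}$ as $d\to\infty$.

*Proof.* We first treat $s=1$.

*The frames.* Let $K=4^L$ and $\eta_L=1/4$. For $j=L-1,\dots,0$, let $\rho_j$ and $\eta_j$ be given by Lemma 11 for $\eta'=\eta_{j+1}$. For digits $c_0,\dots,c_{L-1}\in[K]$ and $c_L\in\{1,2\}$, put
$$x_L=c_L,\qquad x_j=c_j+\rho_jx_{j+1}.$$
Every $x_j$ lies in $[1,K+1]$. Let $T$ consist of the $2K^L$ values of $x_0$. They are ordered lexicographically by their digits, so $x_L$ alternates between $1$ and $2$ along $T$.

Start from the one-row gadgets for $t$ and $W-t$, and apply Lemma 11 $L$ times. The result is a $1/4$-gadget $(M,b)$ for $x_L$, whose number of rows is
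$$r=4^L+\frac{(K+2)(4^L-1)}3\le16^L.$$

*The markers.* Fix $N$ and $z^*$ as in (d). Take $g$ copies $z^1,\dots,z^g$ of the variables, with outputs $y^1,\dots,y^g$. With indices modulo $g$, form the homogeneous system
$$M(t)z^l-\frac{y^{l-1}}N\,b(t)=0\qquad(l\in[g]). \tag{5}$$
It has $gr$ rows, and $z^1=\dots=z^g=z^*(t)$ solves it for all $t$. For each variable, define a marker in $\mathbb R^{gr}$ as its column in (5) multiplied by its value in this solution.

The markers sum to zero. They move at constant velocities, because by (d) one of the two factors is constant and the other is affine. The multipliers are positive on $T$. So at a frame, a set $S$ is valid exactly when it supports a nonzero, non-negative solution of (5).

*No small set lasts long.* Consider such a solution. If all its outputs were zero, (c) would make the solution zero. If $y^{l-1}>0$, then $Nz^l/y^{l-1}\in U(t)$, and so $y^l>0$. Hence all outputs are positive, and $Nz^l/y^{l-1}\in U(t)$ for every $l$.

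Now fix $S$ with $|S|\le gr+g-1$. Some copy meets $S$ in a set $J$ of at most $r$ variables. At every frame where $S$ is valid, $J$ supports a point of $U(t)$. By (a), $|J|=r$, the submatrix $M_J(t)$ is invertible, and this point is a vertex. By Cramer's rule its output is $Y(t)/D(t)$, where $D=\det M_J$ and $Y$ are fixed polynomials of degree at most $r$.

By (b), at each such frame the polynomial $(Y-\tfrac32D)D$ is nonzero and has the sign of $x_L-\tfrac32$. Its degree is at most $2r$. So $S$ is valid at no more than $2r+1$ consecutive frames. The number of handovers in $[\min T,\max T]$ is therefore at least
$$\frac{2K^L}{2r+1}-1\ge\frac23\cdot4^{L(L-2)}-1\ge\frac12\cdot4^{L(L-2)} .$$

*General $s$ and $d$.* Substitute for $t$ a polynomial of degree $s$ that maps $s$ disjoint closed intervals monotonically onto $[\min T,\max T]$. A scaled Chebyshev polynomial does this. The count above applies in each interval. Finally, Lemma 2(3) raises the dimension from $gr$ to $d$. The last claim of the theorem follows by taking $g=k-d+1$ and $L=\lfloor\log_{16}(d/g)\rfloor$. ∎

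## 7. Application for Tracking: Pose Coresets

Let $p_1,\dots,p_n\in\mathbb R^d$ be the registered markers, and let the observed markers $q_1(t),\dots,q_n(t)$ form a motion of degree $s$. For a distribution $w$, a rotation $R$ and a translation $\mu$, put
$$\operatorname{cost}_w(t,R,\mu)=\sum_iw_i\|Rp_i+\mu-q_i(t)\|_2^2 .$$
Call $S$ *pose-valid* at $t$ if some distribution supported on $S$ has the same minimizers $(R,\mu)$ as the uniform distribution. Define $H_{\rm pose}(d,s,k)$ as in Definition 1, with pose-validity in place of validity.

**Theorem 13.** We have
$$H(d,s,k)\le H_{\rm pose}(d,s,k)\le H(d^2+2d,s,k).$$
In particular, $H_{\rm pose}(3,s,k)=\Theta(s/k)$ for $30\le k\le s$.

*Proof.* Up to a term independent of $(R,\mu)$, the cost is determined by the weighted mean of the vectors
$$\big(p_i,\ q_i(t),\ q_i(t)p_i^T\big)\in\mathbb R^{d^2+2d}.$$
These form a motion of degree $s$, which gives the upper bound.

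For the lower bound, take a centered motion $v_1(t),\dots,v_n(t)$. For every $i$ and every $p\in\{\pm e_1,\dots,\pm e_d\}$, register a marker at $p$ and observe it at $p+v_i(t)$. Since $\sum_iv_i=0$, the uniform cost is a constant plus the average of $\|(R-I)p+\mu\|_2^2$. Its unique minimizer is $(I,0)$. If $(I,0)$ also minimizes a weighted cost, stationarity in $\mu$ shows that the weighted mean of the $v_i(t)$ is zero. So each pose-valid set yields a valid set that is no larger.

The last claim follows from Lemma 2(2) and Theorem 6. ∎

**SVD and regression.** Suppose that the rows $a_i(t)\in\mathbb R^d$ of a matrix $A(t)$ have degree $s$. Apply Theorem 6 to the symmetric matrices $a_i(t)a_i(t)^T$. Then $d(d+1)$ reweighted rows preserve $A(t)^TA(t)$ exactly, with $d^{O(1)}s$ handovers. Appending the response column gives the same result for linear regression.

**Unknown trajectories.** Suppose that a fixed motion is revealed one frame at a time, and that $n\ge k$. The marking strategy from online algorithms [16] applies. Work in phases. At the start of a phase, order all $k$-subsets at random. Always use the first subset that has been valid at every frame of the phase, and start a new phase at the current frame when none remains.

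No two phases start in the same interval of an optimal kinetic coreset, so there are at most $H(d,s,k)+1$ phases. Within a phase, the $i$th longest-surviving subset is used with probability at most $1/i$. The expected number of handovers is therefore at most $(H(d,s,k)+1)(1+k\ln n)$. For $k=2d$ this is $O(d^6s\log n)$.

## 8. Conclusion

A mean coreset of $d+1$ markers always exists, but it can be much less stable than one of $2d$ markers. With $2d$ markers, the number of handovers is linear in the degree of the motion and polynomial in the dimension. With $d+1$ markers, both properties fail.

Several gaps remain. For fixed $d$ and $\lfloor3d/2\rfloor\le k<2d$, we know only that $H(d,s,k)$ lies between $\Omega(s)$ and $O(s^2)$. This range includes $k=d+1$ for $d=2$ and $d=3$. For $k\ge2d$, our bounds differ by a factor of order $d^5$. For constant velocities, $H(d,1,d+1)$ lies between $d^{\Omega(\log d)}$ and $2^{O(d)}$.

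## References

1. S. Nasser, I. Jubran and D. Feldman. Coresets for kinematic data: from theorems to real-time systems. arXiv:1511.09120.
2. A. Maalouf, I. Jubran and D. Feldman. Fast and accurate least-mean-squares solvers. *NeurIPS*, 2019.
3. J. Basch, L. Guibas and J. Hershberger. Data structures for mobile data. *J. Algorithms* 31, 1999.
4. P. K. Agarwal, S. Har-Peled and K. Varadarajan. Approximating extent measures of points. *J. ACM* 51, 2004.
5. S. Har-Peled. Clustering motion. *Discrete Comput. Geom.* 31, 2004.
6. E. Steinitz. Bedingt konvergente Reihen und konvexe Systeme. *J. Reine Angew. Math.*, 1913–1916.
7. I. Bárány, M. Katchalski and J. Pach. Quantitative Helly-type theorems. *Proc. AMS* 86, 1982.
8. G. Ivanov and M. Naszódi. Quantitative Steinitz theorem: a polynomial bound. arXiv:2212.04308.
9. V. H. Almendra-Hernández, G. Ambrus and M. Kendall. Quantitative Helly-type theorems via sparse approximation. *Discrete Comput. Geom.*, 2022.
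10. A. Edelman and E. Kostlan. How many zeros of a random polynomial are real? *Bull. AMS* 32, 1995.
11. B. F. Logan and L. A. Shepp. Real zeros of random polynomials. *Proc. London Math. Soc.* 18, 1968.
12. P. Li, G. Samorodnitsky and J. Hopcroft. Sign Cauchy projections and chi-square kernel. *NIPS*, 2013.
13. A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2, 2006.
14. K. G. Murty. Computational complexity of parametric linear programming. *Math. Programming* 19, 1980.
15. P. J. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming.* PhD thesis, University of Michigan, 1983.
16. A. Borodin, N. Linial and M. Saks. An optimal on-line algorithm for metrical task system. *J. ACM* 39, 1992.
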